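# The Price of the Triangle Inequality in Presence of Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many dimension reduction algorithms start from a matrix of pairwise distances and expect it to be a metric. For data with missing entries, Gilbert and Sonthalia proposed to estimate each distance from the coordinates that the two points share and then to repair the estimates, without filling in the data. We determine how accurate any procedure with a metric output can be.

Suppose that each entry of $N$ points in $[0,1]^n$ is present independently with a known probability $p$. We measure the root mean square error of one distance, in the worst case over data sets and pairs. The optimal error of a metric output has order $\sqrt{(1-p)\min\{n,\ \log N/p^2\}}$. Without the triangle inequality, $\log N$ is replaced by $1$. For data on any fixed bounded set, such as a compact manifold, the optimal error as $N\to\infty$ is within constant factors of the error of filling in the missing entries. Finally, for binary data with fixed $p$, $n\to\infty$ and $N\ge4^n$, we characterize the continuous nondecreasing functions of the true distance that a metric output can follow.

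## I. Introduction

Algorithms such as Isomap [1] use the distances between data points to find neighborhoods, and use the neighborhoods to compute a low dimensional representation. When entries are missing, the distances have to be estimated. The MR-Missing algorithm of Gilbert and Sonthalia [2] sums over the coordinates present in both points, and then increases some of the estimates until all triangle inequalities hold.

In a model with two Gaussian clusters, they bound the probability that the first step brings two distant points close together. This bound concerns one pair and does not depend on the number of points. They argue informally that neighborhoods also survive the repair, so that filling in the data is unnecessary. We ask whether guarantees for individual pairs can survive *any* repair.

To see the difficulty, consider the rows
$$v=(0,*,0),\qquad u=(0,0,*),\qquad w=(*,0,1),$$
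where $*$ is a missing entry, and repeat each column many times. On shared coordinates, $u$ looks identical to both $v$ and $w$, while $v$ and $w$ look far apart. A metric must give up one of these three impressions. Among three random rows such a conflict is very unlikely. We show that among many rows it can be arranged so that each of the three sides looks like a typical pair, and then no algorithm can tell which side to blame.

### A. Problem Set Up

Let $M\subset\mathbb R^n$ be nonempty and bounded. Let $X$ have rows $x_1,\dots,x_N\in M$, and write $d_{ij}=\|x_i-x_j\|$. Each entry is present independently with probability $p\in(0,1)$. We observe the incomplete matrix $Y$, including the positions of the missing entries. Throughout, $q=p^2$ and logarithms are natural.

A *metric estimator* is any rule, possibly randomized, that maps $Y$ to a symmetric nonnegative matrix $\rho$ with zero diagonal satisfying all triangle inequalities. It may know $M$ and $p$, and its running time is unrestricted. Examples include every metric repair algorithm, and every method that imputes or embeds the data and then computes distances. Define
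$$R_N(M)=\inf_{\rho}\ \sup_{X\in M^N}\ \max_{i\ne j}\ \big(\mathbb E(\rho_{ij}-d_{ij})^2\big)^{1/2}.$$
We call the quantity inside the infimum the *risk* of $\rho$.

Padding a data set with fixed rows shows that $R_N(M)$ is nondecreasing in $N$. If the triangle inequalities are dropped, the optimal risk is $R_2(M)$ for every $N$, since we may treat each pair separately. Thus $R_N(M)/R_2(M)$ is exactly the price of the triangle inequality.

### B. Previous work

**Metric repair.** Sparse metric repair was introduced by Gilbert and Jain [3] and by Fan, Raichel and Van Buskirk [4]. Its theory, including the approximation algorithm of [5], concerns the number of entries changed. Etgar and Gilbert [6] recently found in experiments that repair often fails to improve nearest neighbor graphs and can damage them. Our lower bounds give an obstruction that holds for all repair rules.

**Calibration of estimated distances.** Distances computed on shared coordinates are classical [7]. One can project the estimates onto the convex cone of metrics [8]. Projection onto a convex set containing the truth never increases the Frobenius error, a guarantee used for missing data by Li [9]. Hence the triangle inequality costs nothing on average over all $\binom N2$ pairs. Such an average says little about the few pairs that form a neighborhood graph, which is why we study individual pairs. We know of no earlier lower bound in this model that separates metric estimators from unconstrained ones.

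**Related ideas.** The closest analogue we know is in differential privacy. Abowd et al. [10] show that requiring the output to be a data set can increase the error of individual queries by a logarithmic factor. Our proofs use imputation by posterior sampling [11], and the combination of minimax duality with an entropy bound familiar from online learning [12], [13]. The coupling in Lemma 7 is in the spirit of the local models that exploit inefficient detectors in Bell experiments [14].

### C. Our approach and contributions

We hide three conflicting rows among independent rows, so that each side of the triangle can be compared with an experiment in which the estimator must be accurate. We obtain the following results.

- **The optimal error (Theorem 1).** For all $N\ge2$, $n\ge1$ and $p\in(0,1)$, up to absolute constants,
$$R_N([0,1]^n)\asymp\sqrt{(1-p)\min\{n,\ \log N/p^2\}}.$$
So the triangle inequality costs a factor of order $\sqrt{\log N}$ when $n\ge\log N/p^2$. The matching upper bound for all $p$ is attained by an imputation rule, which we do not know how to compute efficiently.
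- **Repair is as hard as imputation (Theorem 2).** For every fixed bounded $M$, the limit of $R_N(M)$ lies between $\sqrt2/3$ and $2$ times the minimax error of filling in one point of $M$. The constant $\sqrt2/3$ is sharp.
- **The possible outputs (Theorem 3).** Take binary data with $p$ fixed, $n\to\infty$ and $N\ge4^n$. A metric estimator can follow a continuous nondecreasing function $f$ of the normalized Hamming distance if and only if $f(\min\{1,a+b+\frac{1-p}p\})\le f(a)+f(b)$ for all $a,b\in[0,1]$. The largest possible ratio $f(1)/f(0)$ is then exactly $\lceil1/(1-p)\rceil$.

Section II collects three tools. Sections III, IV and V prove the three theorems.

## II. Background

### A. Partial distances

A *view* of a point is its incomplete version. The *partial distance* $D_{ij}$ is the Euclidean distance between rows $i$ and $j$ on the coordinates present in both. The following standard bounds apply to $S=D_{ij}^2$, with $\tau=q$ and $\mu=qd_{ij}^2$, when the data lie in $[0,1]^n$.

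**Lemma 1.** *Let $S=\sum_k s_ka_k$, where $a_k\in[0,1]$ and the $s_k$ are independent Bernoulli$(\tau)$ variables. Let $\mu=\mathbb ES$. Then, for $t>0$,*
$$\mathbb E(\sqrt S-\sqrt\mu)^2\le1-\tau,\qquad \Pr[|\sqrt S-\sqrt\mu|>t]\le2e^{-t^2}.$$

*Proof.* We may assume $\mu>0$. The first bound follows from $\operatorname{Var}S\le(1-\tau)\mu$ and $(\sqrt S-\sqrt\mu)^2\le(S-\mu)^2/\mu$.

For the second, convexity gives $\mathbb Ee^{\lambda S}\le\exp(\mu(e^\lambda-1))$ for all real $\lambda$. Given $y>0$, choose $e^\lambda=\sqrt{y/\mu}$. Since $\lambda\ge1-e^{-\lambda}$, Markov's inequality bounds the tail beyond $y$ by $\exp(-(\sqrt y-\sqrt\mu)^2)$. Take $\sqrt y=\sqrt\mu\pm t$, noting that the lower tail is empty if $t\ge\sqrt\mu$. ∎

### B. From priors to the worst case

A data set has finitely many views, and all our priors have finite support. We therefore need no measurability assumptions on rules.

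**Lemma 2.** *Suppose that each parameter $\theta$ gives a finitely supported law of observations, that each observation has a compact metric space of actions, and that the loss is continuous in the action. If every finitely supported prior admits a randomized rule with average loss at most $B$, then one randomized rule has expected loss at most $B$ for every $\theta$.*

*Proof.* By Tychonoff's theorem the randomized rules form a compact convex set. The expected loss at each $\theta$ is continuous and affine on this set. For any finite set of parameters, the minimax theorem [15] gives a rule that works for all of them. The finite intersection property finishes the proof. ∎

### C. Hiding a row

**Lemma 3.** *Let $\nu$ be a law on a finite set. Let $O,w$ be random variables such that, given $O$, the law of $w$ has density $L=L_O$ with respect to $\nu$. Draw $y_1,\dots,y_{N-2}$ independently from $\nu$ and independently of $(O,w)$. Replacing a uniformly chosen $y_h$ by $w$ multiplies the law of $(O,y_1,\dots,y_{N-2})$ by the density*
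$$\Lambda=\frac1{N-2}\sum_hL(y_h).$$
*The total variation distance between the two laws is at most $\frac12\sqrt{\mathbb EL(w)/(N-2)}$.*

*Proof.* Replacing a specified $y_h$ gives the density $L(y_h)$, and we average over $h$. In the original law, given $O$, the terms $L(y_h)$ are independent with mean $1$ and second moment $\mathbb E[L(w)\mid O]$. Apply Cauchy–Schwarz to $\frac12\mathbb E|\Lambda-1|$. ∎

For binary data we encode the bits of a view by $\pm1$ and a missing entry by $0$. Distances are always computed from the original $0/1$ entries. From now on, $\nu$ is the law of a view of a uniform binary point. Its coordinates are independent, and take the values $1,-1,0$ with probabilities $p/2,\ p/2,\ 1-p$.

## III. Metric repair in the unit cube

We use two estimators. The first rescales the partial distances and adds a constant. Like the repair in [2], it only increases entries.

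**Algorithm 1 (Shift).**
1. Let $V$ be the maximum of $0$ and of $(D_{ij}-D_{il}-D_{lj})/p$ over distinct $i,j,l$.
2. Return $\rho_{ij}=D_{ij}/p+V$ for $i\ne j$.

The second is needed when $p$ is close to $1$. It takes a prior on $X$, which Lemma 2 will later remove. Superscripts denote columns.

**Algorithm 2 (Sequential imputation).**
1. Split the columns into two sets by independent fair coins.
2. For each of the two sets $J$, let $Z$ consist of $J$ and all columns of $Y$ outside $J$. Number the columns in $J$ as $1,\dots,m$.
3. For $k=1,\dots,m$, draw $\tilde X^k$ from the conditional law of $X^k$ given $(Z,Y^1,\dots,Y^k)$, using fresh randomness.
4. Return the distances between the rows of $\tilde X$.

Here is the intuition for Algorithm 2. If we knew which pair would be tested, we could impute so as to get its distance right. The identity of that pair carries at most $2\log N$ units of information. Over all columns together, predictions made with and without this knowledge can therefore differ only by a limited amount.

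### A. Theory Result

We need three lemmas. The first contains the lower bound.

**Lemma 4.** *If $m\ge1$ and $N\ge2+8e^{5qm}$, then $R_N(\{0,1\}^m)^2\ge(1-p)m/432$.*

*Proof.* Fix a metric estimator with risk $R$.

**Step 1: the triangle.** Draw $x$ uniformly from $\{0,1\}^m$ and let $u$ be a view of $x$. Let $x'$ agree with $x$ on the coordinates present in $u$, and have fresh uniform bits elsewhere. Let $v$ and $w$ be fresh views of $x$ and $x'$.

With respect to $\nu^{\otimes3}$, the triple $(v,u,w)$ has density $\prod_k(1+v_ku_k)(1+u_kw_k)$. Hence $(v,w)$ has density $\prod_k(1+pv_kw_k)$ with respect to $\nu^{\otimes2}$. Each of $(v,u)$ and $(u,w)$ is distributed as two independent views of one uniform point.

Draw $(z,z')$ from the conditional law of $(x,x')$ given $(v,w)$, conditionally independently of $u$. Then $v,w$ are distributed as fresh views of $z,z'$, and
$$W=\|z-z'\|^2\sim\mathrm{Binomial}(m,(1-p)/2).$$
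The tuples $(v_k,u_k,w_k,z_k,z'_k)$ are i.i.d. over $k$.

Put $v,u,w$ in uniformly random distinct rows $i,j,l$. Fill the other rows independently from $\nu$, and run the estimator. The triangle inequality gives
$$\sqrt W\le e_1+e_2+e_3,\qquad e_1=\rho_{ij},\quad e_2=\rho_{jl},\quad e_3=|\rho_{il}-\sqrt W|.\tag{1}$$

**Step 2: three reference experiments.** Define $P_1,P_2,P_3$ by replacing $w$, $v$, $u$, respectively, with an independent draw from $\nu$. In $P_1$ we record $(Y,i,j,\rho)$, in $P_2$ we record $(Y,j,l,\rho)$, and in $P_3$ we record $(Y,i,l,z,z',\rho)$.

Each is an instance of our model with a random data set and a random marked pair. Put $\theta=\min\{1,(1-p)m\}$, so that $\Pr[W>0]\le\theta$. Then
$$\mathbb E_{P_1}e_1^2\le R^2,\qquad\mathbb E_{P_2}e_2^2\le R^2,\qquad\mathbb E_{P_3}[e_3^2\mathbf 1_{W>0}]\le\theta R^2.\tag{2}$$
By Lemma 3, the true law of the data recorded in $P_s$ has a density $\Lambda_s$ with respect to $P_s$. It is an average of $N-2$ terms. The $N-3$ terms from the filler rows have conditional mean $1$ given $(v,u,w,z,z')$. The remaining term is $L_s=\prod_k\ell_s(v_k,u_k,w_k)$, where
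$$\ell_1=1+uw,\qquad\ell_2=1+vu,\qquad\ell_3=\frac{(1+vu)(1+uw)}{1+pvw}.$$

**Step 3: the densities are moderate.** We have $\ell_1,\ell_2\le2$ and $\mathbb E\ell_1=\mathbb E\ell_2=1+q$. Also $\ell_3\le4/(1-p)$. Splitting according to whether none, one or both of the symbols $v,w$ are present gives
$$\mathbb E\ell_3=(1-p)^2+2p(1-p)(1+p)+\frac q2\cdot\frac{1+7p}{1+p}+\frac q2\le1+3q.$$
Define the weighted expectation $\mathbb E^*F=\mathbb E[WF]/\mathbb EW$. Since $W$ is a sum of nonnegative terms, each depending on one coordinate,
$$\mathbb E^*L_s\le(\sup\ell_s)(\mathbb E\ell_s)^{m-1}.$$
For $s=1,2$ this is at most $2e^{qm}\le N-2$, so $\mathbb E^*\Lambda_s\le2$.

For $s=3$, considering $p\le1/2$ and $p>1/2$ separately shows that
$$\frac{\theta}{1-p}=\min\Big\{\frac1{1-p},m\Big\}\le2+4qm\le2e^{2qm}.$$
Hence $\theta\,\mathbb E^*L_3\le8e^{5qm}\le N-2$, and $\mathbb E^*\Lambda_3\le2/\theta$.

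**Step 4: conclusion.** Let $G$ be the event that $\Lambda_1\le12$, $\Lambda_2\le12$ and $\Lambda_3\le12/\theta$. Markov's inequality under $\mathbb E^*$ gives
$$\mathbb E[W\mathbf 1_G]\ge\tfrac12\mathbb EW=(1-p)m/4.$$
By (2) and a change of measure, each of $e_1\mathbf 1_G$, $e_2\mathbf 1_G$ and $e_3\mathbf 1_G\mathbf 1_{W>0}$ has second moment at most $12R^2$. Now (1) and Minkowski's inequality give $\mathbb E[W\mathbf 1_G]\le108R^2$. ∎

**Lemma 5.** *On $[0,1]^n$, Algorithm 1 is a metric estimator with risk at most $4\sqrt{1+2\log N}/p$.*

*Proof.* Adding $V$ to every side repairs every triangle. Let $\eta=\max_{i,j}|D_{ij}/p-d_{ij}|$. Since $d$ is a metric, $V\le3\eta$, so every error is at most $4\eta$. By Lemma 1,
$$\mathbb E(p\eta)^2\le\int_0^\infty\min\{1,N^2e^{-s}\}\,ds=1+2\log N.\qquad∎$$

**Lemma 6.** *Let $\sigma^2=(1-q)/q$. There is a randomized rule that completes $Y$ to a matrix in $[0,1]^{N\times n}$ and whose output distances have risk $O(\sigma\sqrt{\log N})$ on $[0,1]^n$. The implied constant is absolute.*

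*Proof.* By Lemma 2 it suffices to fix a finitely supported prior on $(X,e)$, where $e=\{i,j\}$ is the tested pair, and to bound the average squared error of Algorithm 2. The algorithm does not see $e$.

Let $d_J$ and $\rho_J$ be the true and imputed distances of this pair on the columns in $J$. The triangle inequality in $\mathbb R^2$ gives
$$(\rho_{ij}-d_{ij})^2\le(\rho_J-d_J)^2+(\rho_{J^c}-d_{J^c})^2.$$
By symmetry we need only treat $J$.

**Step 1: a label of small entropy.** Let $t=\lfloor pd_J\rfloor$ and $\lambda=(e,t)$. Let $D'$ be the partial distance of the pair on the columns outside $J$. It is a function of $(e,Z)$.

Given $(X,e)$, Lemma 1 with $\tau=1/2$ and $\tau=q/2$ shows that both $pd_J$ and $D'$ are within $1$ of $pd_{ij}/\sqrt2$ in root mean square. So the integer $\xi=t-\lfloor D'\rfloor$ has $\mathbb E|\xi|\le3$. Comparing its law with the probabilities $2^{-|\xi|}/3$ bounds its entropy by $\log24<4$. Therefore
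$$H(\lambda\mid Z)\le2\log N+4.\tag{3}$$

**Step 2: predictions with and without the label.** From now on write $d=d_J$ and $\rho=\rho_J$. Let $a_k=(X_{ik}-X_{jk})^2$ and $\tilde a_k=(\tilde X_{ik}-\tilde X_{jk})^2$. Let $s_k$ indicate that both entries are present. Let $\mathcal F_k$ be generated by $\lambda$, $Z$, and the first $k$ observed and imputed columns in $J$. Define
$$\alpha_k=\mathbb E[a_k\mid\mathcal F_{k-1}],\qquad\gamma_k=\frac{\mathbb E[(1-s_k)\tilde a_k\mid\mathcal F_{k-1}]}{1-q},\qquad\Gamma=\sum_k(\sqrt{\alpha_k}-\sqrt{\gamma_k})^2.$$
We claim that
$$\mathbb E\Gamma\le(2\log N+4)/q.\tag{4}$$

Fix $k$ and condition on $\mathcal F_{k-1}$. Let $P$ be the law of $X^k$ given $(Z,Y^1,\dots,Y^{k-1})$, and let $P'$ be its law given $\lambda$ as well. Earlier imputations use only these observations and fresh randomness, so $P'$ is also the law given $\mathcal F_{k-1}$. Let $K_k$ be the Kullback–Leibler divergence of the law of $Y^k$ under $P'$ from its law under $P$. By the chain rule,
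$$\mathbb E\sum_kK_k\le H(\lambda\mid Z).$$

Let $\zeta$ be the two entries of $X^k$ in rows $i,j$, and let $\omega$ be the view of the rest of the column. The divergence $K_k$ is an average of nonnegative divergences, one for each pattern of presence of these two entries. Both are present with probability $q$, so
$$\mathrm{KL}(P'_{\omega,\zeta}\,\|\,P_{\omega,\zeta})\le K_k/q.$$
If only the entries in $S\subsetneq\{i,j\}$ are present, then $\omega$ and the completed pair have law $P'(\omega,\zeta_S)P(\zeta\mid\omega,\zeta_S)$. By the chain rule, the divergence of $P'_{\omega,\zeta}$ from this law is also at most $K_k/q$.

For laws $\mu,\mu'$ on a finite set and a function $g$ with values in $[0,1]$,
$$\big(\sqrt{\mathbb E_\mu g}-\sqrt{\mathbb E_{\mu'}g}\big)^2\le\sum\big(\sqrt\mu-\sqrt{\mu'}\big)^2\le\mathrm{KL}(\mu\|\mu').$$
Apply this to the squared difference of the two entries. Since $\gamma_k$ is a convex combination of its means under the three patterns $S$, we obtain $(\sqrt{\alpha_k}-\sqrt{\gamma_k})^2\le K_k/q$. With (3), this proves (4).

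**Step 3: the error given the label.** Put
$$A=\sum_k\alpha_k,\quad B=\sum_k\gamma_k,\quad T=\frac1q\sum_ks_ka_k,\quad F=\sum_k(1-s_k)\tilde a_k.$$
Then $\rho^2=qT+F$ and $B\le2A+2\Gamma$. Write $\mathbb E_\lambda$ for expectation given $\lambda$, and let $\beta=(t+1)/p$. We have $d<\beta$ and $\mathbb E_\lambda A=\mathbb E_\lambda d^2\le\beta^2$.

*Case 1: $t=0$.* Here $\beta^2=1/q$ and $(\rho-d)^2\le|\rho^2-d^2|\le F+\sum_k(1-s_k)a_k$. Thus
$$\mathbb E_\lambda(\rho-d)^2\le(1-q)(\mathbb E_\lambda B+\beta^2)\le3\sigma^2+2(1-q)\mathbb E_\lambda\Gamma.$$

*Case 2: $t\ge1$.* Here $d\ge\beta/2\ge1$. We use the identity
$$\rho^2-d^2=(T-d^2)+(1-q)(A-T)+(1-q)(B-A)+\big(F-(1-q)B\big).$$
Given $(X,e,J)$, the variable $T$ has mean $d^2$ and variance at most $\sigma^2d^2$. Both $A-T$ and $F-(1-q)B$ are sums of martingale differences for $(\mathcal F_k)$, with conditional variances at most $\alpha_k/q$ and $(1-q)\gamma_k$. Hence
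$$\mathbb E_\lambda(T-d^2)^2\le\sigma^2\beta^2,\qquad\mathbb E_\lambda(A-T)^2\le\beta^2/q,$$
$$\mathbb E_\lambda\big(F-(1-q)B\big)^2\le2(1-q)(\beta^2+\mathbb E_\lambda\Gamma).$$
For the remaining term, Cauchy–Schwarz gives
$$|B-A|\le2\sqrt{A\Gamma}+\Gamma\le2d\sqrt\Gamma+|A-d^2|+2\Gamma.$$
Set $U=2|T-d^2|+2(1-q)|A-T|+|F-(1-q)B|$. We conclude that
$$|\rho^2-d^2|\le U+2(1-q)d\sqrt\Gamma+2(1-q)\Gamma,\qquad\mathbb E_\lambda U^2\le30\sigma^2\beta^2+6(1-q)\mathbb E_\lambda\Gamma.$$

If $|\rho^2-d^2|\le y+y'$ with $y,y'\ge0$, then $|\rho-d|\le y/d+\sqrt{y'}$, because $\rho+d\ge\max\{d,|\rho-d|\}$. Taking $y'=2(1-q)\Gamma$ gives $|\rho-d|\le U/d+4\sqrt{(1-q)\Gamma}$. Therefore
$$\mathbb E_\lambda(\rho-d)^2\le240\sigma^2+44(1-q)\mathbb E_\lambda\Gamma.$$

This bound covers both cases. Averaging over $\lambda$ and using (4) gives $\mathbb E(\rho-d)^2=O(\sigma^2\log N)$. ∎

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $N\ge2$, $n\ge1$ and $p\in(0,1)$,*
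$$c\,\Phi\le R_N(\{0,1\}^n)\le R_N([0,1]^n)\le C\,\Phi,\qquad\Phi=\sqrt{(1-p)\min\Big\{n,\frac{\log N}{p^2}\Big\}}.$$

*Proof.* Filling every missing entry with $1/2$ moves each point by at most $\sqrt{(1-p)n}/2$ in root mean square. Its risk is thus at most $\sqrt{(1-p)n}$. Together with Lemma 6 and $\sigma^2\le2(1-p)/p^2$, this gives the upper bound.

For the lower bound we may use any $m\le n$ coordinates and set the others to zero.

*Case 1: $N\ge2000$.* Take $m=\min\{n,\lfloor\log((N-2)/8)/(5q)\rfloor\}$. Then $m\ge1$ and $m\ge\min\{n,\log N/(20q)\}$, and Lemma 4 applies.

*Case 2: $N<2000$.* It suffices to treat $N=2$. Take $m=\min\{n,\lfloor1/q\rfloor\}$. Let $x_1$ be uniform, and let $x_2$ equal $x_1$ or its complement with equal probability. With probability $(1-q)^m\ge(1-q)/e$, no coordinate is present in both rows. On this event the observations are independent of whether the distance is $0$ or $\sqrt m$. Hence
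$$R_2^2\ge\frac{(1-q)m}{4e}\ge\frac{(1-p)\min\{n,1/q\}}{8e}.\qquad∎$$

The parameters enter as follows.

- *The number of points $N$.* More points make the worst case harder. Once $\log N\ge p^2n$, filling in the constant $1/2$ is optimal up to a constant factor.
- *The dimension $n$.* For $n\ge\log N/p^2$ the risk does not depend on $n$, up to constants. It exceeds the unconstrained risk by a factor of order $\sqrt{\log N}$.
- *The probability $p$.* For $p$ bounded away from $1$, the better of Algorithm 1 and filling in $1/2$ is optimal up to a constant. Both take $O(N^2n+N^3)$ arithmetic operations.

## IV. Metric repair on manifolds

The lower bound of Theorem 1 holds for every set containing $\{0,1\}^n$. For $n\ge3$ this includes a smooth closed curve in $[-1,2]^n$, on which Lemma 1 still gives $R_2\le3/p$. So low intrinsic dimension alone does not remove the price. Such a curve is very long, however. We now identify the limiting risk, up to constants, for each individual set.

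Define the *imputation error* of $M$ by
$$\mathrm{Imp}(M)=\inf_g\ \sup_{x\in M}\big(\mathbb E\|g(y)-x\|^2\big)^{1/2},$$
where $y$ is a view of $x$ and $g$ maps views to $\mathbb R^n$.

**Theorem 2.** *Suppose that $M$ has diameter $\Delta$ and is covered by $K$ balls of radius $r$ with centers in $M$. For $N>K$,*
$$\frac13\Big(\sqrt2\,\mathrm{Imp}(M)-4r-\frac{\Delta K}{\sqrt{N-K}}\Big)\le R_N(M)\le2\,\mathrm{Imp}(M).$$
*In particular, every bounded $M$ satisfies $\frac{\sqrt2}3\mathrm{Imp}(M)\le\lim_NR_N(M)\le2\,\mathrm{Imp}(M)$.*

*Proof.* For the upper bound, impute each row separately and return the distances.

For the lower bound, fix an estimator with risk $R$. Replacing $\rho_{ij}$ by $\min\{\rho_{ij},\Delta\}$ preserves the triangle inequalities and does not increase any error. So we may assume $\rho\le\Delta$.

Fix a finitely supported law $\mu$ on $M$. Let the first $K$ rows be the centers $c_1,\dots,c_K$, and draw the other $m=N-K$ rows independently from $\mu$. Choose one of these $m$ rows uniformly. Call its index $h$, its value $x$ and its view $y$. Draw $x'$ from $\mu$ conditioned on the view $y$, using fresh randomness. Then $(Y,\rho,h,x')$ has the same law as $(Y,\rho,h,x)$.

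Let $a$ and $b$ index the centers nearest to $x$ and $x'$, with ties broken in a fixed way. The risk bound gives $(\mathbb E\rho_{ha}^2)^{1/2}\le R+r$. By the equality of laws, the same holds for $\rho_{hb}$. The triangle inequality now gives
$$(\mathbb E\rho_{ab}^2)^{1/2}\le2R+2r.\tag{5}$$

The pair $(a,b)$ depends on $Y$, so we cannot yet apply the risk bound to it. Given $(Y,\rho)$, its law $\hat\pi$ is an average of $m$ i.i.d. arrays with entries in $[0,1]$, one for each possible $h$. Let $\pi=\mathbb E\hat\pi$. Then $\operatorname{Var}\hat\pi_{st}\le\pi_{st}/m$, so
$$\mathbb E\sum_{s,t}\big(\sqrt{\hat\pi_{st}}-\sqrt{\pi_{st}}\big)^2\le\sum_{\pi_{st}>0}\frac{\operatorname{Var}\hat\pi_{st}}{\pi_{st}}\le\frac{K^2}m.$$
By (5) and Minkowski's inequality,
$$\Big(\mathbb E\sum_{s,t}\pi_{st}\rho_{st}^2\Big)^{1/2}\le2R+2r+\frac{\Delta K}{\sqrt m}.$$
The weights $\pi$ are deterministic, so the risk bound applies to each term on the left. That side is therefore at least
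$$\Big(\sum_{s,t}\pi_{st}\|c_s-c_t\|^2\Big)^{1/2}-R\ \ge\ \big(\mathbb E\|x-x'\|^2\big)^{1/2}-2r-R.$$
Since $x$ and $x'$ are i.i.d. given $y$, we have $\mathbb E\|x-x'\|^2=2\,\mathbb E\|x-\mathbb E[x\mid y]\|^2$.

Finally, apply Lemma 2 with actions in the closed convex hull of $M$, and replace each random action by its mean. This shows that $\mathrm{Imp}(M)^2\le\sup_\mu\mathbb E\|x-\mathbb E[x\mid y]\|^2$, and the lower bound follows. For the last statement, let $N\to\infty$ and then $r\to0$. ∎

If $K\le V_0r^{-\kappa}$ for all small $r$, as for a compact smooth $\kappa$-dimensional manifold, the two error terms can be made $O(N^{-1/(2\kappa+2)})$. The constant depends on $V_0$ and $\Delta$, and not on $n$.

**Remark 1.** No constant larger than $\sqrt2/3$ works for all $M$ and $p$. Fix $\eta\in(0,1)$. By Hoeffding's inequality and a union bound, for some $c_\eta>0$ and all large $n$ there is $M\subset\{0,1\}^n$ of size at least $2^{c_\eta n}$ in which all squared distances between distinct points lie in $(1\pm\eta)n/2$. Fix $p$ with $1+p<2^{c_\eta}$.

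For uniform $\mu$, a set of $s$ present coordinates allows at most $2^s$ views. Hence $\Pr[x=x']\le(1+p)^n/|M|\to0$, and $2\,\mathrm{Imp}(M)^2\ge(1-\eta-o(1))n/2$.

On the other hand, clipping each $D_{ij}/p$ with $i\ne j$ to $[\Delta/3,2\Delta/3]$ always gives a metric. By Lemma 1 its risk is at most $\Delta/3+1/p$ for every $N$. Let $n\to\infty$, and then $\eta\to0$.

## V. The possible outputs of a repair

A neighborhood graph does not need the distances themselves. An increasing function of them would do. We determine which functions remain available for large binary data sets.

**Definition 1.** Fix $p$ and a sequence $N=N(n)$. A sequence of metric estimators on $\{0,1\}^n$ *follows* $f:[0,1]\to[0,\infty)$ if, for every $\eta>0$,
$$\sup_X\max_{i\ne j}\Pr\big[|\rho_{ij}-f(d_{ij}^2/n)|>\eta\big]\to0\qquad(n\to\infty).$$

Without the triangle inequality every continuous $f$ can be followed, by returning $f(\min\{1,D_{ij}^2/(qn)\})$.

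**Lemma 7.** *Suppose either that $p\le1/2$ and $(a,b,c)=(0,0,1)$, or that $p>1/2$, $a,b\ge0$ and $c=a+b+\frac{1-p}p\le1$. There are random symbols $v,u,w\in\{-1,0,1\}$ such that $(v,u)$, $(u,w)$ and $(v,w)$ are distributed as fresh views of two uniform bits that differ with probability $a$, $b$ and $c$, respectively.*

*Proof.* Let $s=\min\{q,p-q\}$. Draw a triple from the following table, and multiply it by an independent uniform sign.

| $(v,u,w)$ | Probability of each |
|---|---|
| $(1,1,0),\ (0,1,1),\ (1,0,-1)$ | $s$ |
| $(1,0,0),\ (0,1,0),\ (0,0,1)$ | $p-q-s$ |
| $(-1,1,1)$ | $qa$ |
| $(1,1,-1)$ | $qb$ |
| $(1,1,1)$ | $q-s-qa-qb$ |
| $(0,0,0)$ | $1-3p+2q+s$ |

In both cases the probabilities are nonnegative and sum to $1$. Each symbol is present with probability $p$, and each pair with probability $q$. The three pairs have opposite signs with probabilities $qa$, $qb$ and $s+qa+qb=qc$. Together with the sign symmetry, this determines the pair laws. ∎

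**Theorem 3.** *Fix $p\in(0,1)$, let $N(n)\ge4^n$, and let $f:[0,1]\to[0,\infty)$ be continuous and nondecreasing. Some sequence of metric estimators follows $f$ if and only if*
$$f\Big(\min\Big\{1,\ a+b+\frac{1-p}p\Big\}\Big)\le f(a)+f(b)\qquad\text{for all }a,b\in[0,1].\tag{6}$$

*Proof.* **Necessity.** Take $(a,b,c)$ as in Lemma 7, and form three views from $n$ independent copies of its triple. Put them in uniformly random distinct rows, and fill the other rows independently from $\nu$.

Mark one side of the triangle and apply Lemma 3 to the third row. This row, say $w$, has marginal law $\nu$, so
$$\mathbb EL(w)=\sum_y\frac{\mathbb E\big[\Pr[w=y\mid O]^2\big]}{\nu(y)}\le\sum_y\frac{\Pr[w=y]}{\nu(y)}=3^n.$$
Thus the matrix and the marked side are within total variation $\frac12\sqrt{3^n/(N-2)}=o(1)$ of an instance of our model. In that instance the marked points differ in each coordinate independently, with probability $a$, $b$ or $c$ according to the side.

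The three output distances therefore converge in probability to $f(a)$, $f(b)$ and $f(c)$. Hence $f(c)\le f(a)+f(b)$.

The other cases of (6) follow by monotonicity. If $p\le1/2$, then $f(1)\le2f(0)\le f(a)+f(b)$. If $p>1/2$ and $a+b+\frac{1-p}p>1$, decrease $a$ and $b$ until this sum equals $1$.

**Sufficiency.** Fill every missing entry with $1/2$. Let $z_{ij}$ be the $\ell_1$ distance between the filled rows, divided by $pn$. Then $z$ satisfies the triangle inequalities, and for $i\ne j$,
$$\mathbb Ez_{ij}=1-p+p\,d_{ij}^2/n,\qquad\operatorname{Var}z_{ij}\le1/(qn).$$
Let $\psi(z)$ be $(z-1+p)/p$ clipped to $[0,1]$, and put $\varphi=f\circ\psi$. Return $\rho_{ij}=\varphi(z_{ij})$ for $i\ne j$. This follows $f$ by uniform continuity.

The function $\varphi$ is nondecreasing, so the output is a metric provided that $\varphi$ is subadditive. Let $z,z'\ge0$, $a=\psi(z)$ and $b=\psi(z')$. If $a=1$ or $b=1$, then $\varphi(z+z')\le f(1)\le f(a)+f(b)$. Otherwise $z\le1-p+pa$ and $z'\le1-p+pb$. Then $\psi(z+z')\le\min\{1,a+b+\frac{1-p}p\}$, and (6) applies. ∎

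So in this regime every attainable function is attained by filling in $1/2$ and transforming the resulting distances.

**Corollary 1.** *Under the assumptions of Theorem 3, every function that can be followed satisfies $f(1)\le\lceil1/(1-p)\rceil f(0)$. Equality is attained with $f(0)=1$.*

*Proof.* By induction from (6), $f(\min\{1,(k-1)(1-p)/p\})\le kf(0)$ for every $k\ge1$. The argument of $f$ equals $1$ at $k=t:=\lceil1/(1-p)\rceil$.

For equality, put
$$\varphi(z)=\min_{k\ge1}\big(k+C\max\{0,z-k(1-p)\}\big).$$
This function is continuous, nondecreasing and subadditive, and $\varphi(1-p)=1$. Since $(t-1)(1-p)<1$, we have $\varphi(1)=t$ for large $C$. Then $f(a)=\varphi(1-p+pa)$ satisfies (6). ∎

When at least half of the entries are missing, the best ratio between opposite and identical points is therefore $2$. This obstruction already appears when $\log N$ has order $p^2n$.

**Corollary 2.** *Let $p\le1/2$ and $N\ge38e^{8p^2n}$. Let the rows be independent and uniform in $\{0,1\}^n$, and let $(i,j)$ be a uniformly random pair of distinct indices. For every metric estimator and every $\theta\ge0$,*
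$$\Pr[\rho_{ij}>\theta\mid x_i=x_j]\ge\tfrac14\qquad\text{or}\qquad\Pr[\rho_{ij}\le2\theta\mid d_{ij}=\sqrt n]\ge\tfrac14.$$

*Proof.* Use the construction in the proof of Theorem 3 with $(a,b,c)=(0,0,1)$. In one coordinate, let $\ell$ be the conditional density of the third symbol given the marked pair. The table gives the same cases for each side.

- Both marked symbols are present, with probability $q$. Then $\ell=1/(1-p)\le2$.
- One marked symbol and the third symbol are present, with probability $2q$. Then $\ell=2/(1-p)\le4$.
- Exactly one of the three symbols is present. Then $\ell=(1-2p)/(1-p)^2\le1$.
- No symbol is present, with probability at most $(1-p)^2$. Then $\ell=1+p^3/(1-p)^3$.

Thus $\mathbb E\ell\le1+q+6q+q$. By Lemma 3, each marked side is within total variation $1/12$ of the corresponding conditional experiment in the statement.

In every outcome, either one of the first two sides exceeds $\theta$ or the third is at most $2\theta$. One of these three events has probability at least $1/3$, and $1/3-1/12=1/4$. ∎

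**Remark 2.** Take $\theta=p\sqrt n/5$. Before repair, identical points have partial distance $0$. By Lemma 1, opposite points have partial distance at most $2\theta$ with probability at most $2e^{-p^2n/4}$. An increase only repair preserves the second bound. So if also $p^2n\ge9$, Corollary 2 forces it to move identical points more than $p\sqrt n/5$ apart with probability at least $1/4$. This does not contradict the theorem in [2], which concerns distances before repair. It shows that the informal argument that close points stay close cannot hold for general data.

## VI. Conclusion and Future Work

For individual distances, the triangle inequality has a statistical cost. In the unit cube the worst case risk is determined up to constants for all $N$, $n$ and $p$. On a fixed bounded set with many points, producing an accurate metric is as hard as filling in the data. These are information theoretic limits, so no better repair algorithm can remove them. They concern the worst pair of the worst data set, and a particular data set may be much easier.

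Two questions remain. First, Lemma 6 relies on the minimax theorem, and we do not have an efficient estimator with the optimal dependence on $1-p$ as $p\to1$. Second, Theorem 2 becomes effective when $N$ is large compared with $K^2$, whereas about $K$ well placed points already cover the set. It would be interesting to determine $R_N(M)$ between these two sample sizes.
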